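# A SHORT PROOF OF CONSISTENCY FOR MIXED MEMBERSHIP AUTOREGRESSIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The AR-1 mixed spectral clustering algorithm of Sun, Zhang, Jin and Wu estimates community memberships from a network whose edges evolve as Markov chains. This paper gives a short proof of their main error bound. The argument consists of a variance calculation, the least squares property of principal components, and one comparison of $K$-medians losses. It needs no mixing inequality, eigenvector rotation or perturbation formula for matrix inverses. The resulting bound holds for every sample size, has no logarithmic factor, and improves the dependence on the number of communities and on the smallest nonzero eigenvalue. We also weaken the curvature assumption on the loss, whose global form cannot hold with two or more communities, and verify the weaker form for a class of networks with mixed nodes.

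*Key words and phrases:* Community detection; First-order autoregressive networks; $K$-medians; Mixed membership stochastic block model; Spectral clustering.

## 1. Introduction

In many networks, a node takes part in several communities and its connections persist over time. The mixed membership stochastic block model of Airoldi et al. (2008) describes the first feature. Zhang et al. (2020) estimate overlapping memberships by applying $K$-medians to a spectral embedding and expressing each node in terms of the fitted centers. Qing and Wang (2020) analyze a related procedure through successive bounds on the embedding, the centers, the coefficients and the normalized coefficients. Mao et al. (2021) use a corner-finding algorithm and obtain guarantees for individual nodes.

Persistence is captured by the autoregressive networks of Jiang et al. (2023), whose theory rests on the mixing properties of the edge processes. Wang et al. (2026) extend that model to multilayer networks with disjoint communities. Sun et al. (in press) combine autoregressive edges with mixed memberships and propose the AR-1 mixed spectral clustering (AMSC) algorithm. Their main result, Theorem 4, bounds its membership error. They start from the uniform entrywise rate of Jiang et al. (2023), and then bound in turn a sum of squared transition matrices, its rotated eigenvectors, the rotated centers and the memberships. The last step brings in two further quantities, which measure the row norms of the embedding and the conditioning of the centers.

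In this paper, we prove a stronger bound for the same estimator by a more direct argument. There are three simplifications.

1. We need only the sum of the squared edgewise errors. A second moment and Markov's inequality replace the mixing theory and the uniform entrywise rate.
2. We place the two transition matrices side by side instead of squaring them. The subspace bound then takes one line, and it passes through $K$-medians without a rotation.
3. Orthonormality controls the inverse of the centers, and a single triangle inequality handles both normalizations in the algorithm. The two additional quantities disappear.

This comparison refers to the sequence of results in the main text of Sun et al. (in press); we have not had access to the proofs in their supplement.

Several ingredients are known. The martingale representation of transition counts is classical (Billingsley, 1961), and Dufour and Olhede (2026) use related variance calculations for temporal networks. Lemma 2 and its proof are a Frobenius norm case of Theorems 2 and 5 of Luo et al. (2021). Concatenated matrices are used by Jones and Rubin-Delanchy (2020), and alignment by the matrix of inner products of eigenvectors appears in Abbe et al. (2020). The use of curvature to locate the centers comes from Zhang et al. (2020), and the link between the singular values of the centers and of the memberships comes from Mao et al. (2021). We prove everything we use from these sources. The only result quoted, apart from elementary inequalities, is the Eckart–Young theorem.

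Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. Complete proofs follow in the Supplementary Materials below.

We write $M(i,:)$ for row $i$ of a matrix $M$, $M(S,:)$ for the rows indexed by $S$, and $[M\,|\,N]$ for two matrices placed side by side. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\|v\|_1$, $\|v\|_2$ are the usual vector norms. The vector of $k$ ones is $\mathbf 1_k$. The letter $\Sigma$ always denotes a $K\times K$ permutation matrix.

## 2. Mixed membership autoregressive network model

### 2.1 Model

We observe undirected networks $X_0,\dots,X_n$ without self-loops on $p\ge2$ nodes, where $n\ge1$. For $i<j$ and $t\ge1$,

$$X^t_{ij}=X^{t-1}_{ij}I(\varepsilon^t_{ij}=0)+I(\varepsilon^t_{ij}=1).\tag{2.1}$$

The innovations $\varepsilon^t_{ij}$ are independent of one another and of $X_0$. They take the values $1,-1,0$ with probabilities $\alpha_{ij}$, $\beta_{ij}$, $1-\alpha_{ij}-\beta_{ij}$. The law of $X_0$ is arbitrary.

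The $p\times K$ membership matrix $\Theta$ has rows $\theta_1,\dots,\theta_p$, each a probability vector. Node $i$ is *pure* if $\theta_i$ is a coordinate vector, and *mixed* otherwise. For symmetric $K\times K$ matrices $B_1,B_2$, the transition probabilities are

$$P_1=(\alpha_{ij})=\Theta B_1\Theta^\top,\qquad P_2=(\beta_{ij})=\Theta B_2\Theta^\top.$$

The following is Assumption 1 of Sun et al. (in press).

**Assumption A.** For some $l>0$ and all $1\le i,j\le p$, we have $\min(\alpha_{ij},\beta_{ij})\ge l$ and $\alpha_{ij}+\beta_{ij}\le1$.

### 2.2 Latent community structures

Define

$$A=\left[\frac{P_1}{\|P_1\|_F}\,\middle|\,\frac{P_2}{\|P_2\|_F}\right],\qquad P^*=AA^\top=\Theta B^*\Theta^\top,\qquad B^*=\sum_{h=1}^2\frac{B_h\Theta^\top\Theta B_h}{\|P_h\|_F^2}.$$

The next condition is their Assumption 3.

**Assumption B.** The matrix $B^*$ is nonsingular, and every community contains a pure node.

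Choose an ordered set $\mathcal I$ of pure nodes with $\Theta(\mathcal I,:)=I_K$. Then $B^*$ is a submatrix of $P^*$, so $P^*$ has rank $K$. Write $P^*=\Gamma\Lambda\Gamma^\top$, where $\Gamma^\top\Gamma=I_K$ and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_K>0$. We have $\Gamma=\Theta(B^*\Theta^\top\Gamma\Lambda^{-1})$, and reading off the rows in $\mathcal I$ gives

$$\Gamma=\Theta V,\qquad V=\Gamma(\mathcal I,:).\tag{2.2}$$

In particular, $V$ is nonsingular.

## 3. Methodology

The AMSC algorithm has four steps.

1. Form $\widehat P_1=(\hat\alpha_{ij})$ and $\widehat P_2=(\hat\beta_{ij})$, with zero diagonals and off-diagonal entries
$$\hat\alpha_{ij}=\frac{\sum_{t=1}^nX^t_{ij}(1-X^{t-1}_{ij})}{\sum_{t=1}^n(1-X^{t-1}_{ij})},\qquad \hat\beta_{ij}=\frac{\sum_{t=1}^n(1-X^t_{ij})X^{t-1}_{ij}}{\sum_{t=1}^nX^{t-1}_{ij}}.$$
2. Define $\widehat A$ as $A$, with $\widehat P_h$ in place of $P_h$. Let the columns of $\widehat\Gamma$ be $K$ leading orthonormal eigenvectors of $\widehat P^*=\widehat A\widehat A^\top$.
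3. Let $\widehat V$ be any minimizer of $\mathcal L(\widehat\Gamma,U)$ over $U\in\mathbb R^{K\times K}$, where
$$\mathcal L(Q,U)=\frac1p\sum_{i=1}^p\min_{1\le k\le K}\|Q(i,:)-U(k,:)\|_2 .$$
4. Put $\widehat Y=\widehat\Gamma\widehat V^\top(\widehat V\widehat V^\top)^{-1}=\widehat\Gamma\widehat V^{-1}$. Let $\hat y_i^+$ be the positive part of its row $\hat y_i$. The estimate $\widehat\Theta$ has rows $\hat\theta_i=\hat y_i^+/\|\hat y_i^+\|_1$, with $\hat\theta_i$ uniform if $\hat y_i^+=0$.

To make the algorithm well defined for all data, we take $0/0=1$ in Step 1, normalize a zero matrix to $I_p/\sqrt p$ in Step 2, and set $\widehat Y=0$ if $\widehat V$ is singular. Step 3 does not order the centers, so $\widehat\Theta$ is compared with $\Theta$ up to a permutation of the labels.

## 4. Theoretical results

Let $d(U)=\min_\Sigma\|U-\Sigma V\|_F$. We require the population loss to grow as the centers move away from those of the pure nodes.

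**Assumption C.** For some $\kappa>0$ and every $U\in\mathbb R^{K\times K}$,

$$\mathcal L(\Gamma,U)-\mathcal L(\Gamma,V)\ \ge\ \frac{\kappa}{K}\min\{d(U),\,p^{-1/2}\}.\tag{4.1}$$

**Remark 1.** Assumption 4 of Sun et al. (in press) contains this inequality without the truncation at $p^{-1/2}$, so it implies Assumption C. Their display has $V\Sigma$ where a row permutation is evidently intended, but the implication also holds as printed. Indeed, substituting $U=\Sigma V$ in their inequality gives $\{\Sigma V\}_\Sigma\subseteq\{V\Sigma\}_\Sigma$, and both sets have $K!$ elements.

The truncation matters. If $K\ge2$, fix one row of $U$ and send another to infinity. The loss stays bounded while $d(U)\to\infty$, so the untruncated inequality cannot hold for all $U$. Our proof makes no use of this defect, and Proposition 1 shows that Assumption C can be satisfied.

**Theorem 1.** *Let Assumptions A–C hold and let $c>0$. With probability at least $1-e^{-cp}$,*

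$$\min_\Sigma\frac{\|\widehat\Theta\Sigma-\Theta\|_F}{\sqrt p}\le \frac{CK^{3/2}}{\sqrt{\lambda_K}}\left(\frac1{\sqrt n}+\frac1{\sqrt p}\right),\qquad C=\frac{64(1+2/\kappa)\sqrt{1+c}}{l^2}.\tag{4.2}$$

No relation among $n$, $p$ and $K$ is imposed. To recover the original form of the bound, put

$$m=\frac{\min_i\|\Gamma(i,:)\|_2^2}{\max_i\|\Gamma(i,:)\|_2^2},$$

and let $m_V>0$ be any number with $\lambda_{\min}(VV^\top)\ge m_V/p$, as in Assumption 5 of Sun et al. (in press).

**Corollary 1** (Theorem 4 of Sun et al., in press). *Let Assumptions A–C hold, let $c>0$ and put $C_z=2C$. With probability at least $1-4\exp(-c\log p)$,*

$$\min_\Sigma\frac{\|\widehat\Theta\Sigma-\Theta\|_F}{\sqrt p}\le\frac{C_zK^4(\sqrt{p\log p}+\sqrt n)}{m\sqrt{np}\,\lambda_K\,m_V^2}.\tag{4.3}$$

**Remark 2.** The original statement also requires $(\log n)(\log\log n)\sqrt{\log p/n}\to0$ and $(\sqrt{p\log p}+\sqrt n)/(\sqrt{np}\,\lambda_K)\to0$ as $n,p\to\infty$. Neither condition is needed here.

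The last result is not used in the proof of Theorem 1. It adapts the calculation for a planted partition in Section 4.2 of Zhang et al. (2020).

**Proposition 1.** *Let Assumption B hold and let $a>0$. Suppose that every community has at least $ap$ pure nodes and that at most $a^{3/2}p/8$ nodes are mixed. Then Assumption C holds with $\kappa=Ka/2$.*

For example, any such $\Theta$ together with $B_1=B_2=(I_K+\mathbf 1_K\mathbf 1_K^\top)/4$ satisfies Assumptions A–C. For fixed $K$ and $a$, the constants do not depend on $p$, and a positive fraction of the nodes may have arbitrary memberships.

## 5. Conclusion

The consistency of AMSC follows from a second moment bound for one edge and from the two minimization properties that define the algorithm. This argument recovers the bound of Sun et al. (in press) under weaker assumptions and with an exponentially small failure probability. We do not claim that (4.2) is optimal, since the proof does not exploit cancellation between the errors of different edges.

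## Supplementary Materials

### A.1 Proof of Theorem 1

We use a standard inequality twice. In any normed space, if $x=|x|u$ and $y=|y|v$ with $|u|=|v|=1$, then

$$|y|\,|u-v|=\big|(|y|-|x|)u+(x-y)\big|\le2|x-y|.\tag{A.1}$$

The case $x=0$, with $u$ an arbitrary unit vector, is included.

**Lemma 1.** *Under Assumption A, with probability at least $1-e^{-cp}$,*

$$\|\widehat A-A\|_F\le 8\,l^{-2}\sqrt{1+c}\,\big(n^{-1/2}+p^{-1/2}\big).$$

*Proof.* Condition on $X_0$. Fix a pair $i<j$, drop its indices, and put

$$N=\sum_{t=1}^n(1-X^{t-1}),\qquad M=\sum_{t=1}^n(1-X^{t-1})\{I(\varepsilon^t=1)-\alpha\},\qquad S=\sum_{t=1}^nI(\varepsilon^t=-1).$$

By (2.1), $N(\hat\alpha-\alpha)=M$, even when $N=0$. Also $N\ge S-1$, because $\varepsilon^t=-1$ forces $X^t=0$. Thus $nl\le n\beta\le N+1+|S-n\beta|$. Multiplying by $|\hat\alpha-\alpha|\le1$ gives

$$nl\,|\hat\alpha-\alpha|\le|M|+1+|S-n\beta|.$$

The summands of $M$ are martingale differences with variance at most $1/4$, and $S$ is binomial. Hence $M$ and $S-n\beta$ both have $L^2$ norm at most $\sqrt n/2$. The right side therefore has $L^2$ norm at most $2\sqrt n$, and

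$$E(\hat\alpha-\alpha)^2\le 4/(l^2n).$$

Replacing $(X,\varepsilon)$ by $(1-X,-\varepsilon)$ gives the same bound for $\hat\beta$.

The variables $Z_{ij}=\{(\hat\alpha_{ij}-\alpha_{ij})^2+(\hat\beta_{ij}-\beta_{ij})^2\}/2$, $i<j$, are independent and lie in $[0,1]$. Since $e^z\le1+2z$ on $[0,1]$, their sum $Z$ satisfies

$$Ee^Z\le e^{2EZ}\le e^{4p^2/(l^2n)}.$$

By Markov's inequality, $Z\le4p^2/(l^2n)+cp$ with probability at least $1-e^{-cp}$. On this event, (A.1) and the bounds $\|P_h\|_F\ge lp$ and $\alpha_{ii}^2+\beta_{ii}^2\le1$ yield

$$\|\widehat A-A\|_F^2\le\frac4{l^2p^2}\sum_{h=1}^2\|\widehat P_h-P_h\|_F^2\le\frac{4(4Z+p)}{l^2p^2}\le\frac{64(1+c)}{l^4}\left(\frac1n+\frac1p\right).\qquad\square$$

The rest of the proof is deterministic. Put $H=\widehat\Gamma^\top\Gamma$, so that $\|H\|\le1$. By Pythagoras' theorem,

$$s:=\big(K-\|H\|_F^2\big)^{1/2}=\|\Gamma-\widehat\Gamma H\|_F=\|\widehat\Gamma-\Gamma H^\top\|_F.\tag{A.2}$$

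**Lemma 2.** *Under Assumption B, $s\le2\|\widehat A-A\|_F/\sqrt{\lambda_K}$.*

*Proof.* Let $R=I_p-\widehat\Gamma\widehat\Gamma^\top$, so that $s=\|R\Gamma\|_F$. The theorem of Eckart and Young (1936) says that $\widehat\Gamma\widehat\Gamma^\top\widehat A$ is closest to $\widehat A$ in Frobenius norm among matrices of rank at most $K$. As $A$ has rank $K$, this gives $\|R\widehat A\|_F\le\|\widehat A-A\|_F$. Using $AA^\top=\Gamma\Lambda\Gamma^\top$, we obtain

$$\sqrt{\lambda_K}\,s\le\|R\Gamma\Lambda^{1/2}\|_F=\|RA\|_F\le\|R\widehat A\|_F+\|\widehat A-A\|_F\le2\|\widehat A-A\|_F.\qquad\square$$

**Lemma 3.** *Under Assumptions B and C, with $\delta=2Ks/\kappa$,*

$$\min_\Sigma\|\widehat\Theta\Sigma-\Theta\|_F/\sqrt p\le4\sqrt K\,(s+\delta).$$

*Proof.* Two probability vectors are at Euclidean distance at most $\sqrt2$, so we may assume $\delta\le1/2$.

Multiplication by a matrix $G$ with $\|G\|\le1$ does not increase distances between rows. The triangle and Cauchy–Schwarz inequalities therefore give, for all $Q,Q'\in\mathbb R^{p\times K}$ and $U\in\mathbb R^{K\times K}$,

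$$\mathcal L(Q',UG)\le\mathcal L(Q,U)+\|Q'-QG\|_F/\sqrt p .$$

Put $W=\widehat VH$. Apply this inequality with $G=H$, then the minimality of $\widehat V$, then the inequality with $G=H^\top$. By (A.2),

$$\mathcal L(\Gamma,W)\le\mathcal L(\widehat\Gamma,\widehat V)+\frac s{\sqrt p}\le\mathcal L(\widehat\Gamma,VH^\top)+\frac s{\sqrt p}\le\mathcal L(\Gamma,V)+\frac{2s}{\sqrt p}.$$

As $\delta<1$, Assumption C forces $d(W)\le\delta/\sqrt p$. Reorder the rows of $\widehat V$ so that $\|W-V\|_F\le\delta/\sqrt p$; this only permutes the columns of $\widehat\Theta$. Since $\|\Theta\|\le\|\Theta\|_F\le\sqrt p$, identity (2.2) gives

$$\|\Gamma-\Theta W\|_F=\|\Theta(V-W)\|_F\le\delta.\tag{A.3}$$

For every unit vector $x$, it follows that

$$\sqrt p\,\|Wx\|_2\ge\|\Theta Wx\|_2\ge\|\Gamma x\|_2-\delta\ge1/2.$$

Thus $W$ is nonsingular, hence so is $\widehat V$, and $\|W^{-1}\|\le2\sqrt p$. Now $\widehat YW=\widehat\Gamma H$, so (A.2) and (A.3) give

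$$\|\widehat Y-\Theta\|_F=\|(\widehat\Gamma H-\Theta W)W^{-1}\|_F\le2\sqrt p\,(s+\delta).$$

Finally, apply (A.1) in the $\ell_1$ norm. As $\theta_i$ is a probability vector,

$$\|\hat\theta_i-\theta_i\|_2\le\|\hat\theta_i-\theta_i\|_1\le2\|\hat y_i^+-\theta_i\|_1\le2\|\hat y_i-\theta_i\|_1\le2\sqrt K\,\|\hat y_i-\theta_i\|_2 .$$

Squaring and summing over $i$ proves the lemma. $\square$

Since $s+\delta\le K(1+2/\kappa)s$, Lemmas 1–3 together give (4.2). This proves Theorem 1. $\square$

### A.2 Proof of Corollary 1

We have $K\lambda_K\le\operatorname{tr}P^*=\|A\|_F^2=2$ and $2\log p\ge1$. The right side of (4.2) is therefore at most

$$\frac{2CK(\sqrt{p\log p}+\sqrt n)}{\sqrt{np}\,\lambda_K}.$$

For $x=V^{-1}\mathbf 1_K$, identity (2.2) gives $\Gamma x=\mathbf 1_p$, so $\|x\|_2^2=p$ and $\|Vx\|_2^2=K$. Hence $\lambda_{\min}(VV^\top)=\lambda_{\min}(V^\top V)\le K/p$, and $m_V\le K$. Together with $0<m\le1$, this shows that $K\le K^4/(m\,m_V^2)$. Lastly, $e^{-cp}\le4\exp(-c\log p)$. $\square$

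### A.3 Proof of Proposition 1

Put $b=a^{3/2}/8$, and note that $b\le a/2$ because $a\le1$. For every $x$,

$$ap\,\|Vx\|_2^2\le\|\Theta Vx\|_2^2=\|x\|_2^2\le p\,\|Vx\|_2^2 .$$

The singular values of $V$ thus lie between $p^{-1/2}$ and $(ap)^{-1/2}$. Consequently, distinct rows of $V$ are at least $\sqrt{2/p}$ apart, and every row of $\Gamma$ is within $\sqrt{2/(ap)}$ of a row of $V$. Only mixed nodes contribute to $\mathcal L(\Gamma,V)$, so $\mathcal L(\Gamma,V)\le b\sqrt{2/(ap)}$.

Given $U$, let $r_k$ be the distance from $V(k,:)$ to the nearest row of $U$, and let $r=\max_kr_k$. The pure nodes contribute at least $a\sum_kr_k$ to $\mathcal L(\Gamma,U)$.

If $r\ge(2p)^{-1/2}$, then

$$\mathcal L(\Gamma,U)-\mathcal L(\Gamma,V)\ge\frac a{\sqrt p}\left(\frac1{\sqrt2}-\frac{\sqrt2}8\right)\ge\frac a{2\sqrt p}.$$

If $r<(2p)^{-1/2}$, no row of $U$ is nearest to two rows of $V$. We can then reorder the rows of $U$ so that $\|U(k,:)-V(k,:)\|_2=r_k$ for all $k$. On passing from $V$ to $U$, the distance from a mixed node to its nearest center falls by at most $r$. Therefore

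$$\mathcal L(\Gamma,U)-\mathcal L(\Gamma,V)\ge a\sum_kr_k-br\ge\frac a2\sum_kr_k\ge\frac a2\,d(U).$$

In both cases (4.1) holds with $\kappa=Ka/2$. $\square$

## References

Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics 48*(3), 1452–1474.

Airoldi, E. M., D. M. Blei, S. E. Fienberg, and E. P. Xing (2008). Mixed membership stochastic blockmodels. *Journal of Machine Learning Research 9*, 1981–2014.

Billingsley, P. (1961). *Statistical Inference for Markov Processes*. University of Chicago Press.

Dufour, C. and S. C. Olhede (2026). Decorated graphons for temporal network estimation. arXiv:2607.23145.

Eckart, C. and G. Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika 1*(3), 211–218.

Jiang, B., J. Li, and Q. Yao (2023). Autoregressive networks. *Journal of Machine Learning Research 24*(227), 1–69.

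Jones, A. and P. Rubin-Delanchy (2020). The multilayer random dot product graph. arXiv:2007.10455.

Luo, Y., R. Han, and A. R. Zhang (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra and its Applications 630*, 225–240.

Mao, X., P. Sarkar, and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association 116*(536), 1928–1940.

Qing, H. and J. Wang (2020). An improved spectral clustering method for mixed membership community detection. arXiv:2012.04867.

Sun, T., B. Zhang, B. Jin, and Y. Wu (in press). Mixed membership network with the autoregressive structure. *Statistica Sinica*. DOI:10.5705/ss.202024.0435.

Wang, F., H. Xu, and Y. Yu (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

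Zhang, Y., E. Levina, and J. Zhu (2020). Detecting overlapping communities in networks using spectral methods. *SIAM Journal on Mathematics of Data Science 2*(2), 265–283.
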